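# A Characterization of the Constant Trace Property in Noncommutative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai, Bhardwaj and Magron proved that a ball constraint gives the constant trace property to all semidefinite relaxations of a noncommutative polynomial optimization problem. We determine exactly which problems have this property. It holds at one order if and only if it holds at all orders, and one linear matrix inequality in the leading coefficients decides it. We also find the growth rate of the smallest constant trace. For trace optimization, the cyclic equations yield the property at all large orders whenever the leading forms of the constraints have no nonzero operator solution.

**Keywords:** noncommutative polynomial optimization, constant trace property, eigenvalue and trace optimization, semidefinite programming

## 1 Introduction

A *noncommutative (nc) polynomial optimization problem* (NCPOP) asks for the smallest eigenvalue or trace of a polynomial in operator variables, under polynomial constraints. Such problems arise in quantum information and in control. They are approximated by hierarchies of *semidefinite programs* (SDP) [2, 14].

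These SDPs quickly become too large for interior-point solvers. One remedy is to use sparsity [8]. Another is the *constant trace property* (CTP): after a change of basis, the linear equations of the SDP fix the trace of its matrix variable. First-order methods such as [5, 17] then apply.

For commuting variables, Mai, Lasserre, Magron and Wang [13] obtained CTP from ball constraints and some variants. Without equalities, and for sets with nonempty interior, they also showed that CTP is equivalent to an infinite sequence of inclusions, one for each order [13, Theorem 3.3]. Mai, Bhardwaj and Magron [12, Theorem 3.6] proved that an NCPOP has CTP if $1-\sum_jX_j^2$ is one of its inequality constraints. They left open how to find the constant trace and the change of basis for arbitrary constraints. We know of no later extension of their theorem.

We make three contributions.

1. We replace the ball constraint by a necessary and sufficient condition (Theorem 3.4). It is one linear matrix inequality (LMI), independent of the order and of all lower-order terms. A solution gives the change of basis at every order explicitly.
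2. We show that the growth of the smallest constant trace is governed by a spectral radius of the feasible set (Theorem 3.6).
3. We exploit the cyclic equations of the trace hierarchy, which the proof in [12] does not use. They give CTP at all large orders, with at most exponential traces, whenever the leading forms have no nonzero operator solution (Theorem 4.3). For inequality constraints, no weaker condition on the leading forms gives this conclusion (Theorem 4.4). In contrast with the first result, this version of CTP at large orders is undecidable (Proposition 4.7).

Conditions on leading forms were used by Putinar [15] and by Jacobi and Prestel [7] in commutative Positivstellensätze. Other borrowed ideas are credited where they appear.

## 2 Definitions & preliminaries

We follow the notation of [12] where possible, and refer to [2] for background.

### 2.1 Noncommutative polynomials

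Let $\mathbb R\langle\underline X\rangle$ be the free algebra on $X_1,\dots,X_n$, with the involution $*$ that reverses words. The length of a word $w$ is $|w|$. The sets of words of length exactly $t$ and at most $t$ are $\mathbf V_t$ and $\mathbf W_t$. For a polynomial $q$ and an integer $k$, put $\lceil q\rceil=\lceil\deg(q)/2\rceil$ and $k_q=k-\lceil q\rceil$. Let $\|q\|_1$ be the sum of the absolute values of the coefficients of $q$.

For $q=q^*$ and a real symmetric matrix $G$ indexed by $\mathbf W_t$, write
$$[G]_q=\sum_{u,v}G_{uv}\,u^*qv,\qquad [G]=[G]_1 .$$
We call $G$ a *Gram matrix* of $[G]$. Its *top block* $G^{\rm top}$ is the $\mathbf V_t\times\mathbf V_t$ block. Every symmetric polynomial of degree at most $2t$ has a Gram matrix indexed by $\mathbf W_t$. The top block is unique, since its $(u,v)$ entry is the coefficient of $u^*v$.

The *leading form* $\hat q$ is the homogeneous part of $q$ of degree $2\lceil q\rceil$. The *leading matrix* $\Lambda(q)$ is the top block of a Gram matrix of $q$ indexed by $\mathbf W_{\lceil q\rceil}$. Both vanish when $\deg q$ is odd. Identify $\mathbf V_{s+t}$ with $\mathbf V_s\times\mathbf V_t$ by concatenation. Since $u^*a^*bv=(au)^*(bv)$, every Gram matrix of $[G]_q$ indexed by $\mathbf W_{\lceil q\rceil+t}$ has top block
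$$\Lambda(q)\otimes G^{\rm top}.\tag{2.1}$$

Finally, put
$$\Phi(p)=\sum_{j=1}^nX_jpX_j,\qquad \sigma_t=\Phi^t(1)=\sum_{w\in\mathbf V_t}w^*w .$$

### 2.2 Algebraic and geometric structures

Let $\mathfrak g=\{g_0=1,g_1,\dots,g_m\}$ and $\mathfrak h=\{h_1,\dots,h_\ell\}$ consist of nonzero symmetric polynomials, and let $d=\max_{i,j}\{1,\lceil g_i\rceil,\lceil h_j\rceil\}$. For $k\ge d$, define
$$Q_k(\mathfrak g)=\Big\{\sum_{i=0}^m[G_i]_{g_i}:G_i\succeq0\Big\},\qquad I_k(\mathfrak h)=\Big\{\sum_{j=1}^\ell[H_j]_{h_j}:H_j\text{ symmetric}\Big\}.$$
Here the matrix attached to $q$ is indexed by $\mathbf W_{k_q}$. Requiring all $G_i\succ0$ defines $Q_k^\circ(\mathfrak g)$. We abbreviate positive (semi)definite by pd (psd).

The cones $\mathcal C_k=Q_k(\mathfrak g)+I_k(\mathfrak h)$ increase with $k$. Moreover $\Phi(\mathcal C_k)\subset\mathcal C_{k+1}$ and $\Phi(I_k(\mathfrak h))\subset I_{k+1}(\mathfrak h)$.

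Let $\mathcal D^\infty$ consist of the tuples $\underline A$ of bounded self-adjoint operators on real Hilbert spaces such that all $g_i(\underline A)\succeq0$ and all $h_j(\underline A)=0$.

**Theorem 2.1** (Helton–McCullough [6]; see [2, Theorem 1.32]). *Suppose that $a-\sigma_1\in\bigcup_k\mathcal C_k$ for some $a>0$. If $p=p^*$ and $p(\underline A)\succeq\varepsilon I$ on $\mathcal D^\infty$ for some $\varepsilon>0$, then $p\in\bigcup_k\mathcal C_k$.*

We also need a standard form of the Gelfand–Naimark–Segal construction.

**Lemma 2.2.** *Let $\phi$ be a linear functional on $\mathbb R\langle\underline X\rangle$ with $\phi(p^*)=\phi(p)$, $\phi(p^*p)\ge0$ and $|\phi(w)|\le R^{|w|}$ for all polynomials $p$ and words $w$. On the Hilbert space defined by $\langle p,q\rangle=\phi(q^*p)$, left multiplication by $X_j$ is a self-adjoint operator $A_j$ of norm at most $R$.*

*Proof.* Fix $p$ and put $b_t=\phi(p^*X_j^{2t}p)=O(R^{2t})$. Cauchy–Schwarz gives $b_t^2\le b_0b_{2t}$. Hence $b_1^T\le b_0^{T-1}b_T$ whenever $T$ is a power of two. Letting $T\to\infty$ gives $b_1\le R^2b_0$. ∎

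### 2.3 Eigenvalue minimization

For a real sequence $y=(y_w)_{w\in\mathbf W_{2k}}$ with $y_w=y_{w^*}$, let $L_y$ be the linear functional $w\mapsto y_w$. Put
$$M_{k_q}(qy)=\big(L_y(u^*qv)\big)_{u,v\in\mathbf W_{k_q}},\qquad D_k(y)=\operatorname{diag}\big(M_{k_{g_i}}(g_iy)\big)_{i=0}^m .$$
Then $L_y([G]_q)=\operatorname{Tr}(G\,M_{k_q}(qy))$. Let $\mathcal L_k$ be the space of such $y$ with all $M_{k_{h_j}}(h_jy)=0$, and let
$$\mathcal F_k=\{y\in\mathcal L_k:\ y_1=1,\ D_k(y)\succeq0\}.$$
For $y\in\mathcal F_k$, the functional $L_y$ is nonnegative on $\mathcal C_k$.

The eigenvalue problem for $f=f^*$ minimizes $\langle f(\underline A)x,x\rangle$ over $\underline A\in\mathcal D^\infty$ and unit vectors $x$. Its relaxation of order $k\ge\max(d,\lceil f\rceil)$ minimizes $L_y(f)$ over $\mathcal F_k$. Each pair $(\underline A,x)$ gives the point $y_w=\langle w(\underline A)x,x\rangle$ of $\mathcal F_k$. As in [12], **we assume throughout that $\mathcal D^\infty\neq\emptyset$.**

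### 2.4 Trace minimization

Let $\operatorname{tr}_{\min}$ be the infimum of $\tau(f(\underline A))$ over self-adjoint tuples satisfying the constraints in von Neumann algebras with a faithful normal tracial state $\tau$. We call the trace problem *feasible* if such a tuple exists.

Define $\mathcal L_k^{\rm tr}\subset\mathcal L_k$ and $\mathcal F_k^{\rm tr}\subset\mathcal F_k$ by adding the cyclic equations $y_{uv}=y_{vu}$. The relaxation of order $k$ is $\tau_k^{\rm tr}=\inf\{L_y(f):y\in\mathcal F_k^{\rm tr}\}$. A feasible tuple gives the point $y_w=\operatorname{Re}\tau(w(\underline A))$ of $\mathcal F_k^{\rm tr}$, so $\tau_k^{\rm tr}\le\tau_{k+1}^{\rm tr}\le\operatorname{tr}_{\min}$.

## 3 CTP for NC optimization

We first characterize CTP. We then study the smallest constant trace and construct the change of basis.

### 3.1 CTP for dual hierarchies

**Definition 3.1.** An NCPOP has *CTP at order $k\ge d$* if there are $a_k>0$ and a pd matrix $P_k$, with the block structure of $D_k$, such that
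$$\operatorname{Tr}(P_kD_k(y)P_k)=a_k\quad\text{for all }y\in\mathcal L_k\text{ with }y_1=1 .$$
Let $\alpha_k$ be the infimum of $a_k$ over such pairs with $P_k\succeq I$, and put $\alpha_k=\infty$ if CTP fails. Replacing $\mathcal L_k$ by $\mathcal L_k^{\rm tr}$ defines *cyclic CTP at order $k$* and $\alpha_k^{\rm tr}$.

CTP in the sense of [12, Definition 3.1] is CTP at every relaxation order. The normalization $P_k\succeq I$ is that of the linear programs in [12]. Cyclic CTP is weaker than CTP, but it suffices to write the trace relaxation as an SDP with constant trace.

The next lemma is an instance of conic duality.

**Lemma 3.2.** *We have $\alpha_k=\sup\{\operatorname{Tr}D_k(y):y\in\mathcal F_k\}$. This number is finite if and only if $\mathcal F_k$ is bounded. The same holds for $\alpha_k^{\rm tr}$ and $\mathcal F_k^{\rm tr}$ if $\mathcal F_k^{\rm tr}\ne\emptyset$.*

*Proof.* Call the supremum $\beta$. Every $y_w$ is an entry of $D_k(y)$, so $\beta<\infty$ exactly when $\mathcal F_k$ is bounded. If $P_k\succeq I$, then $\operatorname{Tr}D_k(y)\le\operatorname{Tr}(P_kD_k(y)P_k)$ on $\mathcal F_k$. Thus $\beta\le\alpha_k$.

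Now let $\beta<a<\infty$, and define $\psi(y)=ay_1-\operatorname{Tr}D_k(y)$ on $\mathcal L_k$. Suppose $y\in\mathcal L_k$ is nonzero and $D_k(y)\succeq0$. Then $y_1>0$, since otherwise $\mathcal F_k$ would contain a half-line of direction $y$. Hence $y/y_1\in\mathcal F_k$ and $\psi(y)>0$.

The subspace $D_k(\ker\psi)$ therefore contains no nonzero psd matrix. So it is orthogonal to a pd matrix $G$, which we may replace by its block diagonal part. It follows that $\operatorname{Tr}(GD_k(y))=c\,\psi(y)$ on $\mathcal L_k$ for some $c$. Evaluating at a point of $\mathcal F_k$ shows that $c>0$. Then $P_k=(I+G/c)^{1/2}$ gives the constant trace $a$. The cyclic case is identical. ∎

### 3.2 Necessary and sufficient condition to have CTP

The following lemma absorbs all lower-order terms without raising the degree.

**Lemma 3.3.** *Let $t\ge1$, and let $\Gamma$ be a symmetric matrix indexed by $\mathbf W_t$ with $\Gamma^{\rm top}\succ0$. Then, for some $a>0$, the polynomial $a+[\Gamma]$ has a pd Gram matrix indexed by $\mathbf W_t$.*

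*Proof.* We use induction on $t$. For $t=1$, add a large $a$ to the diagonal entry of the empty word.

Let $t\ge2$. For $w=X_jv\in\mathbf V_{t-1}$ we have $w^*w=v^*(X_jw)$, where $v\in\mathbf V_{t-2}$ and $X_jw\in\mathbf V_t$. So there is a symmetric matrix $N$ with $[N]=0$ of the following shape. Its $\mathbf V_{t-1}\times\mathbf V_{t-1}$ block is $I$, and its other nonzero entries lie in the $\mathbf V_t\times\mathbf V_{t-2}$ block and its transpose.

Let $\Gamma'$ be the Schur complement of the top block in $\Gamma+\lambda N$. It is indexed by $\mathbf W_{t-1}$, and its own top block is $\lambda I$ plus a matrix independent of $\lambda$. Choose $\lambda$ so that this block is pd. By induction, $a+[\Gamma']=[\Gamma'']$ for some $a>0$ and $\Gamma''\succ0$.

Add $\Gamma''-\Gamma'$ to the $\mathbf W_{t-1}\times\mathbf W_{t-1}$ corner of $\Gamma+\lambda N$. The result is a Gram matrix of $a+[\Gamma]$ with top block $\Gamma^{\rm top}$ and Schur complement $\Gamma''$. Hence it is pd. ∎

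**Theorem 3.4.** *The following are equivalent.*

1. *The NCPOP has CTP at some order $k\ge d$.*
2. *The NCPOP has CTP at every order $k\ge d$.*
3. *$\mathbb R^{>0}\subset Q_k^\circ(\mathfrak g)+I_k(\mathfrak h)$ for every $k\ge d$.*
4. *There are psd matrices $Y_i$ indexed by $\mathbf V_{d-\lceil g_i\rceil}$ and symmetric matrices $Z_j$ indexed by $\mathbf V_{d-\lceil h_j\rceil}$ that satisfy the LMI of size $n^d$*
$$\sum_{i=1}^m\Lambda(g_i)\otimes Y_i+\sum_{j=1}^\ell\Lambda(h_j)\otimes Z_j\prec0 .\tag{3.1}$$

*Proof.* (4)⇒(3). Since (3.1) is strict, we may assume that all $Y_i\succ0$. Let $T$ be its left side, and fix $k\ge d$. For $i\ge1$, choose a pd matrix $G_i$ indexed by $\mathbf W_{k_{g_i}}$ with top block $Y_i\otimes I_{n^{k-d}}$. Likewise choose symmetric matrices $H_j$ with top blocks $Z_j\otimes I_{n^{k-d}}$. Put
$$p=\sum_{i\ge1}[G_i]_{g_i}+\sum_j[H_j]_{h_j}.$$
By (2.1), a Gram matrix of $-p$ has top block $-T\otimes I\succ0$. Lemma 3.3 gives $a-p=[G_0]$ with $a>0$ and $G_0\succ0$. Thus $a\in Q_k^\circ(\mathfrak g)+I_k(\mathfrak h)$, and scaling gives (3).

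(3)⇒(2). We argue as in [12, Theorem 3.3]. Apply $L_y$ to an identity $1=\sum_i[G_i]_{g_i}+\sum_j[H_j]_{h_j}$ with all $G_i\succ0$, and take $P_k=\operatorname{diag}(G_i^{1/2})$.

(2)⇒(1) is clear.

(1)⇒(4). Write $P_k^2=\operatorname{diag}(G_0,\dots,G_m)$ and $p=a_k-\sum_i[G_i]_{g_i}$. Then $L_y(p)=0$ for all $y\in\mathcal L_k$ with $y_1=1$. Such $y$ exist, so they span $\mathcal L_k$. The space $\mathcal L_k$ is the annihilator of $I_k(\mathfrak h)$ in the dual of the space of symmetric polynomials of degree at most $2k$. Therefore $p=\sum_j[H_j]_{h_j}$ for some $H_j$. Comparing top blocks by (2.1),
$$\sum_{i\ge1}\Lambda(g_i)\otimes G_i^{\rm top}+\sum_j\Lambda(h_j)\otimes H_j^{\rm top}=-G_0^{\rm top}\prec0 .$$
Keep only the rows and columns of the words that end in $X_1^{k-d}$. This gives (3.1), where $Y_i$ and $Z_j$ are principal submatrices of $G_i^{\rm top}$ and $H_j^{\rm top}$. ∎

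**Corollary 3.5.** *CTP holds at every order if some $g_i$ has a negative definite leading matrix. If all constraints have degree $2d$, then CTP holds if and only if*
$$\sum_{i\ge1}\lambda_i\Lambda(g_i)+\sum_j\mu_j\Lambda(h_j)\prec0\quad\text{for some }\lambda_i\ge0,\ \mu_j\in\mathbb R .$$

*Proof.* In the first case, take $Y_i=I$ and all other multipliers zero. In the second case, all multipliers in (3.1) are scalars. ∎

Since $\Lambda(1-\sigma_1)=-I_n$, this contains [12, Theorem 3.6]. The inclusion $\mathbb R^{>0}\subset Q_k^\circ(\mathfrak g)$ stated there is (3) for the problem with its equalities removed.

### 3.3 The smallest constant trace

Assume that (3.1) is feasible. Scaling an identity from Theorem 3.4(3) at order $d$, we obtain
$$a-\sum_{i=0}^m[G_i]_{g_i}\in I_d(\mathfrak h),\qquad G_i\succeq I .\tag{3.2}$$
It follows that $a-\sigma_s\in\mathcal C_d$ for $0\le s\le d$. In particular $a\ge1$.

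Let $\nu_t=\sup\{\|\sigma_t(\underline A)\|:\underline A\in\mathcal D^\infty\}$. Then $\nu_1\le a$, and $\nu_{s+t}\le\nu_s\nu_t$ because $\sigma_{s+t}=\Phi^t(\sigma_s)$. So we may define the spectral radius
$$\varrho=\lim_{t\to\infty}\nu_t^{1/t}=\inf_{t\ge1}\nu_t^{1/t}.$$
It depends only on $\mathcal D^\infty$, and not on the polynomials that describe it.

**Theorem 3.6.** *Suppose that CTP holds. For every $\lambda>\varrho$ there is a constant $C$ such that*
$$\sum_{t=0}^k\varrho^t\ \le\ \alpha_k\ \le\ C\sum_{t=0}^k\lambda^t\qquad\text{for all }k\ge d .$$
*Consequently $\alpha_k^{1/k}\to\max(1,\varrho)$, and $(\alpha_k)$ is bounded if and only if $\varrho<1$.*

*Proof.* For the lower bound, let $\Psi=\sum_{t=0}^k\Phi^t$. By Lemma 3.2, $\Psi(1)(\underline A)\preceq\alpha_kI$ on $\mathcal D^\infty$. Since $\Psi$ preserves operator inequalities at $\underline A$, we get $\Psi^r(1)(\underline A)\preceq\alpha_k^rI$ for all $r$.

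Write $(\sum_{t=0}^kz^t)^r=\sum_{s=0}^{kr}c_sz^s$, so that $\Psi^r(1)=\sum_sc_s\sigma_s$. Then $c_s\varrho^s\le c_s\nu_s\le\alpha_k^r$ for each $s$. Summing gives
$$\Big(\sum_{t=0}^k\varrho^t\Big)^r\le(kr+1)\,\alpha_k^r .$$
Take $r$-th roots and let $r\to\infty$.

For the upper bound, choose $s\ge1$ with $\nu_s<\lambda^s$. By Theorem 2.1, $\lambda^s-\sigma_s\in\mathcal C_N$ for some $N$. Let $y\in\mathcal F_k$ and $b_t=L_y(\sigma_t)\ge0$, so that $b_0=1$. Applying powers of $\Phi$ to the polynomials $a-\sigma_0,\dots,a-\sigma_d$ and $\lambda^s-\sigma_s$ gives
$$b_t\le a\,b_{\max(t-d,0)}\quad(0\le t\le k),\qquad b_t\le\lambda^sb_{t-s}\quad(s\le t\le k-N).$$

Fix $t\le k$. Use the first inequality $N$ times to reach the index $t'=\max(t-Nd,0)$, which is either zero or at most $k-N$. Then use the second inequality $\lfloor t'/s\rfloor$ times, and the first one $s$ more times. This yields
$$b_t\le a^{N+s}\lambda^{s\lfloor t'/s\rfloor}\le C_1\lambda^t,\qquad C_1=a^{N+s}\max(1,\lambda^{-Nd-s}).$$

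Let $\gamma_i$ be the norm of a Gram matrix of $g_i$ indexed by $\mathbf W_{\lceil g_i\rceil}$. Then $\gamma_i(\sigma_0+\dots+\sigma_{\lceil g_i\rceil})-g_i$ has a psd Gram matrix with the same index set. Hence
$$\operatorname{Tr}M_{k_{g_i}}(g_iy)=\sum_{t=0}^{k_{g_i}}L_y(\Phi^t(g_i))\le\gamma_i(d+1)\sum_{t=0}^kb_t .$$
Sum over $i$ and apply Lemma 3.2. ∎

**Remark 3.7.** For the ball alone, $\varrho=1$ and
$$k+1=\sum_{t=0}^k\sigma_t+\sum_{t=0}^{k-1}(k-t)\,\Phi^t(1-\sigma_1).$$
Thus $\alpha_k=k+1$, and the constant found in [12] is optimal in this case.

### 3.4 Universal algorithm

Identity (3.2) determines a change of basis at every order. Let $E_t$ be the diagonal projection onto the words of length $t$. For a matrix $G$ indexed by words, let $G^{(t)}$ have the entry $G_{uv}$ in position $(uw,vw)$ for every $w\in\mathbf V_t$, and zeros elsewhere. Then $[G^{(t)}]_q=\Phi^t([G]_q)$.

**Proposition 3.8.** *Given (3.2) and $k\ge d$, put $c_t=a^{k-d-t}$ and*
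$$G_{0,k}=\sum_{t=0}^{k-d}c_tG_0^{(t)}-\sum_{t=0}^{k-d-1}c_tE_{t+1},\qquad G_{i,k}=\sum_{t=0}^{k-d}c_tG_i^{(t)}\quad(i\ge1).$$
*Then all $G_{i,k}\succeq I$, and $P_k=\operatorname{diag}(G_{i,k}^{1/2})$ gives the constant trace $a_k=a^{k-d+1}$.*

*Proof.* We have $c_t\ge1$ and $G_i^{(t)}\succeq E_t+\dots+E_{t+d-\lceil g_i\rceil}$. In particular $G_0^{(t)}-E_{t+1}\succeq E_t$. This gives $G_{i,k}\succeq I$ for all $i$.

Applying $\Phi^t$ to (3.2) shows that, modulo $I_k(\mathfrak h)$,
$$\sum_i[G_{i,k}]_{g_i}\equiv\sum_{t=0}^{k-d}ac_t\sigma_t-\sum_{t=0}^{k-d-1}c_t\sigma_{t+1}.$$
Since $c_t=ac_{t+1}$, the right side equals $ac_0=a^{k-d+1}$. ∎

**Algorithm 1.** *Input:* $\mathfrak g$, $\mathfrak h$ and $k\ge d$. *Output:* a pair $(a_k,P_k)$, or the answer that CTP fails at every order.

1. Solve (3.1). If it is infeasible, report failure.
2. Obtain (3.2) by the Schur complements of Lemma 3.3 and scaling.
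3. Return the pair in Proposition 3.8.

This pair need not attain $\alpha_k$.

## 4 CTP with cyclic equivalence

The cyclic equations can produce a constant trace even when (3.1) is infeasible. The relevant condition is geometric. A *point at infinity* is a nonzero tuple $\underline A$ of bounded self-adjoint operators such that
$$\hat g_i(\underline A)\succeq0\quad(1\le i\le m),\qquad \hat h_j(\underline A)=0\quad(1\le j\le\ell).$$
These operators need not lie in an algebra with a trace. Example 6.4 shows that this matters.

### 4.1 Sufficient condition to have cyclic CTP

Define $\widehat{\mathcal C}_r$ like $\mathcal C_r$, with the same index sets but with each constraint replaced by its leading form. The use of the $\ell^1$ norm below goes back to Berg, Christensen and Ressel [1].

**Lemma 4.1.** *If there is no point at infinity, then there are $r\ge d$ and symmetric polynomials $e_1,\dots,e_n$ with*
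$$\|e_l\|_1<1,\qquad e_l-X_l^2\in\widehat{\mathcal C}_r\qquad(1\le l\le n).\tag{4.1}$$

*Proof.* Suppose not. Then for some $l$, the convex cone $\bigcup_r\widehat{\mathcal C}_r$ misses the set $U=\{e-X_l^2:\|e\|_1<1\}$. This set is open and convex in the space of symmetric polynomials normed by $\|\cdot\|_1$.

By Hahn–Banach, some functional $\phi$ of norm one is nonnegative on the cone and negative on $U$. Thus $\phi(X_l^2)\ge1$. Extend $\phi$ by $\phi(p)=\phi((p+p^*)/2)$, so that $|\phi(w)|\le1$ for every word.

The tuple $\underline A$ of Lemma 2.2 satisfies $\langle\hat q(\underline A)p,p\rangle=\phi(p^*\hat qp)$. This is nonnegative for $q\in\mathfrak g$ and zero for $q\in\mathfrak h$. Also $\|A_l1\|^2=\phi(X_l^2)\ge1$. So $\underline A$ is a point at infinity, a contradiction. ∎

The next lemma is a chessboard estimate in the sense of reflection positivity [4]. It is closely related to the tracial arithmetic-geometric mean inequality of Klep, Scheiderer and Volčič [9].

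**Lemma 4.2.** *Let $y\in\mathcal F_k^{\rm tr}$ and $R>0$, and put $\mu=\max_{w\in\mathbf W_{2k}}R^{2k-|w|}|y_w|$. Then $\mu=R^{2k}$, or $\mu=L_y(X_l^{2k})$ for some $l\in\{1,\dots,n\}$.*

*Proof.* Introduce a letter $X_0$ that stands for the scalar $R$. Then $\mu>0$ is the maximum of $|L_y|$ on the words of length $2k$ in $X_0,\dots,X_n$. The set of maximizers is invariant under rotation. For words $u,v$ of length $k$ we have
$$L_y(u^*v)^2\le L_y(u^*u)\,L_y(v^*v).$$
So if $u^*v$ is a maximizer, then $L_y(v^*v)=\mu$.

Suppose a maximizer contains a factor $X_l^s$ with $1\le s\le k$. Rotate it so that its second half $v$ starts with this factor. Then $v^*v$ is a maximizer containing $X_l^{2s}$. Starting from $s=1$ and repeating, we reach a maximizer containing $X_l^k$. One more step gives $L_y(X_l^{2k})=\mu$, where $0\le l\le n$. ∎

To combine the two lemmas, we homogenize the certificate (4.1) with the letter selected by Lemma 4.2. This letter is not central, but the cyclic equations let us split its power between the two ends of a word.

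**Theorem 4.3.** *Suppose that the trace problem is feasible and that there is no point at infinity. Let $r$ be as in (4.1). Then there is $R\ge1$ such that*
$$|y_w|\le R^{|w|}\qquad\text{for all }k\ge r,\ y\in\mathcal F_k^{\rm tr},\ w\in\mathbf W_{2k}.\tag{4.2}$$
*Hence cyclic CTP holds at every order $k\ge r$, with*
$$\alpha_k^{\rm tr}\le|\mathbf W_k|\,R^{2k}\sum_{i=0}^m\|g_i\|_1 .$$
*Moreover $\tau_k^{\rm tr}\to\operatorname{tr}_{\min}$. No Archimedean assumption is needed.*

*Proof.* For each $l$, write
$$e_l-X_l^2=\sum_q\sum_{u,v\in\mathbf W_{r_q}}\Gamma^{l,q}_{uv}\,u^*\hat qv .$$
Here $q$ runs through $g_0,\dots,g_m,h_1,\dots,h_\ell$, and the matrices attached to the $g_i$ are psd. Put
$$K_l=\sum_q\|q-\hat q\|_1\sum_{u,v}|\Gamma^{l,q}_{uv}| .$$
Choose $R\ge1$ such that $\|e_l\|_1+K_l/R<1$ for all $l$.

Let $k\ge r$ and $y\in\mathcal F_k^{\rm tr}$, and define $\mu$ as in Lemma 4.2. Suppose that $\mu=L_y(X_l^{2k})$ for some $l\ge1$. Let $\pi$ be the linear map given on $\mathbf W_{2k}$ by $\pi(w)=wX_l^{2k-|w|}$. Then
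$$L_y(\pi(e_l-X_l^2))\le(\|e_l\|_1-1)\,\mu .\tag{4.3}$$

Fix $q$. For $u\in\mathbf W_{r_q}$, put $\tilde u=uX_l^{k_q-|u|}\in\mathbf V_{k_q}$. Since $\hat q$ is homogeneous of degree $2\lceil q\rceil$, the cyclic equations give
$$L_y(\pi(u^*\hat qv))=L_y(\tilde u^*\hat q\tilde v)=L_y(\tilde u^*q\tilde v)-L_y(\tilde u^*(q-\hat q)\tilde v).$$
The polynomial $\tilde u^*(q-\hat q)\tilde v$ has degree less than $2k$. So the last term has absolute value at most $\|q-\hat q\|_1\,\mu/R$. Also $\sum_{u,v}\Gamma^{l,q}_{uv}\tilde u^*q\tilde v$ lies in $\mathcal C_k$, where $L_y$ is nonnegative. Summing over $q,u,v$ gives
$$L_y(\pi(e_l-X_l^2))\ge-K_l\,\mu/R .$$
Together with (4.3), this contradicts the choice of $R$. By Lemma 4.2 we conclude that $\mu=R^{2k}$, which is (4.2). The bound on $\alpha_k^{\rm tr}$ follows from Lemma 3.2.

For the last claim, choose a minimizer in each compact set $\mathcal F_k^{\rm tr}$. By (4.2), a subsequence of the associated functionals converges on every word. The limit $\phi$ is tracial, satisfies the hypotheses of Lemma 2.2, and is nonnegative on $\bigcup_k\mathcal C_k$. So the tuple $\underline A$ of that lemma satisfies the constraints.

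After complexification, $1$ is a cyclic trace vector for the von Neumann algebra generated by $\underline A$. It therefore defines a faithful normal tracial state. Hence $\operatorname{tr}_{\min}\le\phi(f)=\lim_k\tau_k^{\rm tr}\le\operatorname{tr}_{\min}$. ∎

### 4.2 Necessity of the condition

For the rest of this section, $\mathfrak h=\emptyset$ and $m\ge1$.

We use the following decomposition of a nonzero self-adjoint tuple $\underline A$. Choose a unit vector $x$ and an index $l$ with $A_lx\ne0$. Restrict $\underline A$ to the closure of $\{p(\underline A)x:p\in\mathbb R\langle\underline X\rangle\}$. Let $\mathcal K_t$ be the orthogonal complement of $\{p(\underline A)x:\deg p<t\}$ in $\{p(\underline A)x:\deg p\le t\}$. Then $\dim\mathcal K_t\le n^t$. By self-adjointness,
$$A_j=A_j^-+A_j^0+A_j^+,\tag{4.4}$$
where the three terms map $\mathcal K_t$ into $\mathcal K_{t-1}$, $\mathcal K_t$ and $\mathcal K_{t+1}$ respectively. Each has norm at most $\|A_j\|$.

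**Theorem 4.4.** *For nonzero symmetric forms $\hat g_1,\dots,\hat g_m$ of positive even degrees, the following are equivalent.*

1. *There is no point at infinity.*
2. *Every feasible trace problem with these leading forms has cyclic CTP at all large orders, and $\limsup_k(\alpha_k^{\rm tr})^{1/k}<\infty$.*
3. *The problem with $g_i=1+\hat g_i$ satisfies $\liminf_k(\alpha_k^{\rm tr})^{1/k}<\infty$.*
4. *The tuples $\underline B$ of symmetric matrices with all $I+\hat g_i(\underline B)\succeq0$ are bounded in norm, uniformly in their size.*

*Proof.* (1)⇒(2) is Theorem 4.3. The implication (2)⇒(3) holds because the zero tuple is feasible.

(3)⇒(4). If $\underline B$ is such a tuple of size $N$, then Lemma 3.2 gives
$$\alpha_k^{\rm tr}\ge\tfrac1N\operatorname{Tr}B_j^{2k}\ge\tfrac1N\|B_j\|^{2k}.$$
Hence $\|B_j\|^2\le\liminf_k(\alpha_k^{\rm tr})^{1/k}$.

(4)⇒(1). We use a quasicentral cutoff, a technique applied to homogeneous relations in [10, 11]. Suppose that $\underline A$ is a point at infinity, decomposed as in (4.4). Let $S_N$ act on $\mathcal K_t$ as the scalar $\max(1-t/N,0)$. It is a contraction of finite rank, and $\|S_NA_j-A_jS_N\|\le2\|A_j\|/N$.

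Put $B_j^N=S_NA_jS_N$. With $\delta=\deg\hat g_i$, homogeneity gives
$$\|\hat g_i(\underline B^N)-S_N^\delta\,\hat g_i(\underline A)\,S_N^\delta\|\to0\qquad(N\to\infty).$$
So for each $T>0$, we have $I+\hat g_i(T\underline B^N)\succeq0$ for all $i$ once $N$ is large. On the other hand, $\|TB_l^Nx\|\to T\|A_lx\|$. Restricting to the range of $S_N$ and letting $T$ grow contradicts (4). ∎

For the trace hierarchy, the ball can thus be replaced by any bounded set defined by forms of even degree.

**Corollary 4.5.** *Suppose that the inequality constraints of a feasible trace problem include $1-q_1,\dots,1-q_s$, where the $q_i$ are forms of positive even degrees. If these $s$ constraints define a bounded set of matrix tuples, then all conclusions of Theorem 4.3 hold. The remaining inequalities and equalities may be arbitrary.*

*Proof.* By Theorem 4.4, the $s$ constraints have no point at infinity. Further constraints cannot create one. ∎

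### 4.3 Limits of verifying cyclic CTP

We now drop the bound on the traces. Let $\psi$ be a nonzero linear functional on the forms of degree $2k$. Call it an *obstruction* if it is invariant under rotation and reversal of words, and if $\psi(p^*\hat g_ip)\ge0$ for $0\le i\le m$ and all forms $p$ of degree $k_{g_i}$.

Extending an obstruction by zero on shorter words gives a nonzero $y\in\mathcal L_k^{\rm tr}$ with $y_1=0$ and $D_k(y)\succeq0$. If the trace problem is feasible, then $\mathcal F_k^{\rm tr}$ is unbounded. By Lemma 3.2, cyclic CTP fails at order $k$.

**Proposition 4.6.** *Suppose that the trace problem is feasible. If some tuple of bounded self-adjoint operators satisfies $\hat g_i(\underline A)\succeq cI$ for all $i\ge1$, with $c>0$, then cyclic CTP fails at all large orders.*

*Proof.* We use exponential weights, in the manner of Combes and Thomas [3]. Decompose $\underline A$ as in (4.4), and put $A_j(z)=z^{-1}A_j^-+A_j^0+zA_j^+$. For $0<\theta<1$, let $S$ act on $\mathcal K_t$ as $\theta^t$, and put $B_j=SA_jS$.

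On the algebraic sum of the $\mathcal K_t$ we have $S^sA_jS^{-s}=A_j(\theta^s)$ for all integers $s$. Therefore
$$B_{j_1}\cdots B_{j_\delta}=S^\delta\,A_{j_1}(\theta^{1-\delta})A_{j_2}(\theta^{3-\delta})\cdots A_{j_\delta}(\theta^{\delta-1})\,S^\delta .$$
With $\delta=\deg\hat g_i$, this gives $\hat g_i(\underline B)=S^\delta T_i(\theta)S^\delta$, where $T_i(\theta)\to\hat g_i(\underline A)$ in norm as $\theta\to1$. Fix $\theta$ such that $\|T_i(\theta)-\hat g_i(\underline A)\|<c$ for all $i$. Then all $\hat g_i(\underline B)\succeq0$.

If $n\theta^{4k}<1$, then $\operatorname{Tr}S^{4k}<\infty$, so each $B_j$ lies in the Schatten class of exponent $2k$. The functional $\psi(w)=\operatorname{Tr}w(\underline B)$ is then defined on $\mathbf V_{2k}$. It is nonzero because $B_l\ne0$, and hence it is an obstruction. ∎

The last result of this section rests on a theorem of Slofstra [16, Theorem 2.2 and Corollary 3.3]. A *solution group* is presented by generators $x_1,\dots,x_{n-1},J$, all with square one and with $J$ central. It has finitely many further relations, of the forms $x_ix_j=x_jx_i$ and $x_{i_1}\cdots x_{i_s}=J^b$ with $b\in\{0,1\}$. Slofstra proved that it is undecidable whether $J=1$ in such a group.

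**Proposition 4.7.** *Consider constraints with integer coefficients and $g_i(0)=1$. No algorithm distinguishes the problems that have cyclic CTP at all large orders from those that have it at no order.*

*Proof.* Given a solution group, let $p$ run through the forms
$$X_i^2-X_n^2,\qquad X_iX_n-X_nX_i,\qquad X_iX_j-X_jX_i,\qquad X_{i_1}\cdots X_{i_s}-(-1)^bX_n^s .$$
The first two are taken for all $i<n$, and the last two for the further relations. Impose the constraints $1-p^*p$. The points at infinity are then the nonzero common zeros of the forms $p$.

At such a point, $A_n$ is nonzero and commutes with every $A_i$. Restrict to a nonzero spectral subspace of $A_n$ on which it is invertible. There $x_i\mapsto A_iA_n^{-1}$, $J\mapsto-I$ is a representation of the group, so $J\ne1$. Thus if $J=1$, Theorem 4.3 gives cyclic CTP at all large orders.

Now suppose $J\ne1$. On the real group algebra, let $\chi(z)$ be the coefficient of the identity in $(1-J)z$. Since $(1-J)/2$ is a central projection, $\chi$ is a positive, $*$-invariant trace. It vanishes on the ideal generated by $1+J$.

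Compose $\chi$ with the $*$-homomorphism given by $X_i\mapsto x_i$ for $i<n$ and $X_n\mapsto1$. This homomorphism sends each $p$ to $0$ or $1+J$, and the composite takes the value $1$ at $X_n^{2k}$. So the composite gives an obstruction at every order. ∎

## 5 CTP with correlative sparsity

In the sparse hierarchy of [8], the variables are covered by cliques, and each constraint is assigned to a clique that contains its variables. By [12, Definition 4.1], *CS-CTP* means that the problem formed by each clique and its constraints has CTP at every relaxation order. It is derived in [12, Theorem 4.2] from a ball constraint on each clique.

**Corollary 5.1.** *CS-CTP holds if and only if, for each clique, the LMI (3.1) formed from its variables and constraints is feasible.*

*Proof.* Each clique problem inherits a feasible tuple from the full problem. Apply Theorem 3.4 to it. ∎

## 6 Examples

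**Example 6.1** (mixed degrees). Let $n=2$, $\hat g_1=-X_1^2$ and $\hat g_2=X_1^4-X_1X_2^2X_1-X_2^4$. In lexicographic order,
$$\Lambda(g_1)\otimes2I_2+\Lambda(g_2)=\operatorname{diag}(-1,-2,-1,-1).$$
So every feasible problem containing such constraints has CTP, whatever their lower-order terms. Neither leading matrix is definite.

**Example 6.2** (Archimedeanity is not enough). Let $n\ge2$. The single constraint $1-\sigma_1^2$ defines the ball. Its quadratic module is Archimedean, because $2(1-\sigma_1)=(1-\sigma_1^2)+(1-\sigma_1)^2$. Its leading matrix has rank one, so CTP fails at every order. Cyclic CTP holds at all large orders by Corollary 4.5.

**Example 6.3** (balls of higher degree). Let $g_1=1-\sum_jX_j^{2d}$ with $n,d\ge2$. Then $\Lambda(g_1)$ has rank $n<n^d$, so CTP fails at every order. On the other hand,
$$\frac{d-1}{d}-X_l^2=\frac1d\Big((d-1-dX_l^2+X_l^{2d})+\sum_{j\ne l}X_j^{2d}+\hat g_1\Big).$$
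The univariate term is nonnegative on $\mathbb R$, so it is a sum of squares. Thus (4.1) holds with $r=d$, and cyclic CTP holds at *every* order.

**Example 6.4** (cyclic CTP depends on the order). Let $n=6$ and
$$g_1=1-\sum_{j=1}^6X_j^4+5\sum_{i=1}^3\big(X_{i+3}X_i^2X_{i+3}-X_iX_{i+3}^2X_i\big).$$
The last sum is a sum of commutators. Hence no point at infinity lies in an algebra with a faithful tracial state. Also $\sum_jL_y(X_j^4)\le1$ on $\mathcal F_2^{\rm tr}$. By Lemmas 4.2 and 3.2, cyclic CTP holds at order $2$.

Now take projections $A_1,A_2,A_3$ of infinite rank on a separable Hilbert space, with sum $I$. Choose self-adjoint unitaries $A_{i+3}$ with $A_{i+3}A_iA_{i+3}=I-A_i$. Then
$$\hat g_1(\underline A)=-4I+5\sum_{i=1}^3(I-2A_i)=I .$$
By Proposition 4.6, cyclic CTP fails at all large orders. So in Theorem 4.3 it is not enough to exclude matrix or tracial points at infinity.

## 7 Conclusion

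One LMI in the leading coefficients decides CTP for the whole hierarchy, and the smallest constant trace grows at the rate $\max(1,\varrho)$. For trace optimization with inequality constraints, the absence of operator points at infinity is the exact condition on the leading forms that guarantees cyclic CTP at large orders with at most exponential traces.

Without this growth bound, a gap remains between Theorem 4.3 and Proposition 4.6. By Proposition 4.7, no decidable criterion can close it. We have not tested Algorithm 1 numerically, and its effect on the conditioning of first-order solvers remains to be studied.
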